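# Delayed Feedback in Distributed Online Optimization: Seeing One's Own Loss Makes Delay a One-Time Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When feedback is delayed by $d$ rounds, the optimal regret of online convex optimization (OCO) grows from $\sqrt T$ to $\sqrt{dT}$. The lower bound behind this rate hides from the agent even the loss it has just suffered. We show that revealing this single number removes the delay from the leading term. For convex Lipschitz losses in dimension $m$ and an oblivious adversary, we obtain regret $8\sqrt T+\tilde O(m\sqrt\sigma+\sigma\sqrt m)$ under arbitrary unknown delays, where $\sigma$ is the largest number of outstanding feedbacks. A lower bound shows that for $d\le\min\{m,T\}$ the minimax regret is $\tilde\Theta(\sqrt T+\sqrt d\min\{\sqrt T,m\})$. For longer delays the additive term is $\tilde O(m^3\sqrt d)$. On a network where each agent sees the global loss it suffers, the leading term is again $8\sqrt T$, whatever the graph.

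**Keywords:** Online Learning · Distributed Learning · Delayed Feedback · Bandit Feedback

## 1 Introduction

Devices that learn at the edge of a network must act before the data describing earlier rounds has reached them. Nguyen, Thang and Trystram [1] study this problem under adversarial delays. Their centralized and distributed algorithms have regret $O(\sqrt B)$, where $B$ is the total delay. This is $O(\sqrt{dT})$ for delays bounded by $d$, which is optimal in their model.

In the algorithms of [1], an agent incurs its loss in the current round and receives gradients later. The incurred loss is treated as unobserved. Yet it is often the one quantity that is available at once. A router measures its own latency before link states reach it, and a bidder learns its payoff before the other bids are published.

It is not obvious that this number helps. Alone it is bandit feedback, which costs at least $m\sqrt T$ for large $T$, and the delayed feedback alone costs $\sqrt{dT}$. We prove that together they give the rate $\sqrt T$ of immediate full information.

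**Model.** In round $t$ the agent chooses $x_t\in\mathcal K\subset\mathbb R^m$ and *observes the number $f_t(x_t)$*. The function $f_t$ is delivered, with its time stamp, at the end of round $t+d_t-1$. The delay $d_t\ge1$ is not announced. The regret, total delay and maximal backlog are
$$\mathcal R_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x),\qquad B=\sum_t d_t,\qquad \sigma=1\vee\max_{t\le T}|\{s<t:s+d_s>t\}|.$$
Note that $\sigma\le\max_td_t$ and $\sigma\le\sqrt{2B}$.

In the distributed setting, $n$ agents form a connected graph of diameter $\Delta$ and exchange messages with their neighbors once per round. Agent $i$ plays $x^i_t$ and receives its local function $f^i_t$ with delay $d^i_t$. As in [1], it suffers $F_t(x^i_t)$, where $F_t=\frac1n\sum_jf^j_t$. Here $\mathcal R_T$ is the largest expected regret of an agent.

### 1.1 Our contribution

- **Delay is paid once.** Under arbitrary unknown delays, the regret is $8\sqrt T$ plus a term that depends on $T$ only through logarithms (Theorem 1). This remains true, with a larger additive term, if the delayed feedback consists of values and gradients at polylogarithmically many points (Theorem 2).
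- **Very long delays are harmless.** The regret stays $O(\sqrt T)$ for delays up to $T/\mathrm{poly}(m,\log T)$ (Theorem 3).
- **The graph leaves the leading term** when agents see the global loss they suffer. If they see only their local loss, the feedback delays still leave it (Theorem 4).
- **The additive term is optimal** up to logarithms when $d\le m$. Randomization and an oblivious adversary are both necessary (Theorem 5).

*Table 1: Regret for delays bounded by $d$. Here $\rho$ is the spectral gap. Dimension and network factors are omitted for [1]. Our results are in bold.*

| Result | Setting | Own loss seen | Regret |
|---|---|---|---|
| [3] | centralized | no | $O(\sqrt{dT})$ |
| [1] | both | no | $O(\sqrt{dT})$ |
| [8] | distributed | no | $\tilde O(\sqrt{dT}+\rho^{-1/4}\sqrt T)$ |
| [12], bandit feedback only | centralized | yes | $\tilde O(m^{5/2}\sqrt T)$ |
| **Theorems 1, 3** | centralized | yes | $8\sqrt T+\tilde O(\sqrt d\min\{m+\sqrt{md},\,m^3\})$ |
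| **Theorem 4(a)** | distributed | yes | the same, with $d+\Delta$ for $d$ |
| **Theorem 5(a)** | centralized | yes | $\Omega(\sqrt T+\sqrt d\min\{\sqrt T,m\})$ |

### 1.2 Related Work

**Online optimization with delayed feedback.** Weinberger and Ordentlich [2] established the rate $\sqrt{dT}$, and Quanrud and Khashabi [3] obtained $O(\sqrt B)$ for arbitrary delays. Recent reductions adapt to unknown delays and skip very late rounds [4], but their bound for constant delay remains $\sqrt{dT}$. Flaspohler et al. [5] replace missing gradients by hints and pay for the norm of the hint error. That error is large for hints built from single function values. Intermediate observations have been studied for delayed bandits, where an immediate state precedes a delayed loss [6]. We know of no earlier bound for our model that improves on using the better kind of feedback alone.

**Distributed online optimization.** Wan et al. [7] obtained nearly optimal dependence on the spectral gap. Qiu, Zhang and Achddou [8] improved the regret of [1] to $\tilde O(\sqrt B+\rho^{-1/4}\sqrt T)$ for unknown delays, with a matching worst-case lower bound. Theorem 4 escapes that lower bound because its agents see one more number per round.

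**Techniques.** Exponential weights with a Gaussian prior is used in private and lazy optimization [9, 10]. Betting on an expert in proportion to its lead is related to the strategies of Kapralov and Panigrahy [13]. Paying for a restart with negative regret is an idea from convex bandits [11]. We use Lattimore's bandit bound [12] as a black box in Theorem 3.

## 2 Algorithms with Immediate Losses and Delayed Feedback

Section 2.1 collects the assumptions and tools. Section 2.2 treats one agent, and Section 2.3 treats a network. Proofs are in the supplementary material.

### 2.1 Preliminaries

Norms are Euclidean, and $\tilde O$ hides powers of $\log(2mT)$.

**Assumption 1.** $\mathcal K$ is compact and convex, has nonempty interior, and has diameter at most $D$.

**Assumption 2.** Every loss, local or global, is convex and $G$-Lipschitz, with values in $[0,GD]$.

**Assumption 3.** The losses and delays are fixed before the game.

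Smoothness is not required. We rescale so that $G=D=1$. In general, all regret bounds are multiplied by $GD$.

**Log-concave distributions.** A density $p$ on a convex body is *$\kappa$-strongly log-concave* if $-\ln p(x)-\kappa\|x\|^2/2$ is convex. We write $\chi^2(p^*\|p)=\mathbb E_p(p^*/p-1)^2$. The *mix loss* of a function $F$ is
$$\operatorname{mix}_k(p,F)=-\tfrac1k\ln\mathbb E_p\,e^{-kF}.$$

**Lemma 1.**

(a) [14, Section 5] Let $Y$ be an affine function of a log-concave random vector, with mean zero and standard deviation $v>0$. Then $\mathbb P(Y\ge v/10)\ge1/4$, and $\mathbb P(|Y|>yv)\le e^{1-y}$ for all $y\ge0$.

(b) [15] If $p$ is $\kappa$-strongly log-concave and $U$ is $L$-Lipschitz, then $\mathbb E_pe^{s(U-\mathbb E_pU)}\le e^{s^2L^2/(2\kappa)}$ for all real $s$. In particular, $\operatorname{Var}_pU\le L^2/\kappa$.

The first claim in (a) combines $\mathbb P(Y\ge0)\ge1/e$ with the bound $1/v$ on the density of $Y$.

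**Delay mechanism.** To cover both settings, we let $f_s$ be an average of $n$ *pieces*, each of weight $1/n$ and each delivered at its own time. The centralized case is $n=1$.

For $s<t$, let $u_{s|t}$ be the weighted sum of the pieces of $f_s$ still missing at the start of round $t$, and let $w_{s|t}$ be their total weight. Then $u_{s|t}$ is $w_{s|t}$-Lipschitz, with values in $[0,w_{s|t}]$. The backlog in round $t$ is $\sum_{s<t}w_{s|t}$. The agent knows the function $f_{s|t}=f_s-u_{s|t}$. Having seen its own loss, it also knows the number $u_{s|t}(x_s)$.

**Parameters.** Let $c_0\le10^{-6}$ be a sufficiently small absolute constant, and put
$$\Lambda=\ln(3T),\quad\theta=\tfrac1{64},\quad\varepsilon=\frac{c_0}\Lambda,\quad\nu=\frac{\varepsilon^2}{1000},\quad M=\Big\lceil\frac{20\Lambda}{\nu^2}\Big\rceil,\quad\alpha=m\Lambda,$$
$$R_1(\sigma)=\frac{100\,\alpha M\sqrt{\sigma\Lambda}}{\nu},\qquad R_2(\sigma)=\frac{2\sigma\sqrt\alpha}{\nu},\qquad\Phi=R_1+R_2 .$$
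The prior is $\pi(x)\propto e^{-\alpha\|x-x_0\|^2/2}$ on $\mathcal K$, for a fixed $x_0\in\mathcal K$.

### 2.2 Centralized Algorithm

The algorithm freezes an exponential-weights distribution $p$ for an *epoch*. To second order, the cost of freezing is proportional to the variance under $p$ of the epoch's cumulative loss. This variance can be seen on a few random points, called *probes*. The agent earns it back by playing more often the probes that are doing well.

Let the epoch start in round $t_0$. Let $a_0=\mu$ be the mean of $p$, and let $a_1,\dots,a_M$ be the probes. In round $s$ the agent plays $a_{I_s}$ with $I_s\sim q_s$. It estimates the scaled excess loss of probe $i$ over $\mu$ by
$$\hat H_{t,i}=k\sum_{s=t_0}^{t-1}\Big[f_{s|t}(a_i)-f_{s|t}(\mu)+u_{s|t}(x_s)\Big(\frac{\mathbb I\{I_s=i\}}{q_{s,i}}-\frac{\mathbb I\{I_s=0\}}{q_{s,0}}\Big)\Big].\tag{1}$$
Only outstanding rounds contribute noise, so the noise does not grow with the length of the epoch. The playing probabilities are linear in the estimate over its typical range, so the remaining noise averages out.

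> **Algorithm 1: Probe$(p,k)$, started in round $t_0$**
>
> Let $a_0=\mu$ be the mean of $p$. Draw $a_1,\dots,a_M$ independently from $p$. For $t=t_0,\dots,T$:
>
> 1. Compute $\hat H_{t,i}$ for each probe not yet retired. *Retire* it permanently if $\hat H_{t,i}\ge\theta$.
> 2. Call a probe *flagged* if it is retired or $\hat H_{t,i}\ge\varepsilon$. If at least $M/8$ probes are flagged, raise an *alarm* and return without playing round $t$.
> 3. Set $q_{t,i}=0$ for retired probes and $q_{t,i}=\frac1M\operatorname{clip}_{[1/8,\,3/8]}(\frac14-4\hat H_{t,i})$ for the others. Set $q_{t,0}=1-\sum_{i\ge1}q_{t,i}$.
> 4. Draw $I_t\sim q_t$, play $x_t=a_{I_t}$, and observe $f_t(x_t)$.

The key lemma says that an epoch nearly matches the mix loss, and that an alarm comes with a profit.

**Lemma 2.** Let $p$ be $\kappa$-strongly log-concave with support in $\mathcal K$, and let $\chi^2(p^*\|p)\le\nu^2$. Suppose that the backlog never exceeds $\sigma\ge1$ and that
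$$\frac1T\le k\le\frac{\nu}{100M\sqrt{\sigma\Lambda}}.$$
Let $\tau$ be the round of the alarm, with $\tau=T+1$ if there is none, and let $\beta=\varepsilon^2/(64k)$. Then
$$\mathbb E\Big[\sum_{t=t_0}^{\tau-1}f_t(x_t)-\operatorname{mix}_k\Big(p^*,\sum_{t=t_0}^{\tau-1}f_t\Big)\Big]\le\frac{8k}\kappa\,\mathbb E[\tau-t_0]+\beta\big(1-2\,\mathbb P(\text{alarm})\big).$$

> **Algorithm 2: Probed exponential weights**
>
> 1. In round $t$, let $\sigma_t\ge1$ be the maximal backlog so far. Let $R$ be the smallest of $2\sqrt T,4\sqrt T,8\sqrt T,\dots$ that is at least $\Phi(\sigma_t)$. Whenever $R$ changes, start a new *phase* and discard all earlier losses.
> 2. If $R>T$, play arbitrarily. Otherwise set $k=\alpha/R$ and run epochs one after another. An epoch starting in round $t_0$ is Probe$(p,k)$ with $p\propto\pi\exp(-k\sum_sf_{s|t_0})$, the sum being over the earlier rounds of the phase.

**Theorem 1.** Under Assumptions 1–3, and with no prior knowledge of the delays, Algorithm 2 satisfies
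$$\mathcal R_T\le8\sqrt T+8\Phi(\sigma)=8\sqrt T+\tilde O\big(m\sqrt\sigma+\sigma\sqrt m\big).$$

The algorithms of [1] use delayed gradients at $\sqrt T$ points, fixed when the round is played. Our method also works with local information of this kind.

**Theorem 2.** In the centralized setting, suppose that the delayed feedback consists only of the values of $f_t$, and of a fixed selection of its subgradients, at $M+1=O(\Lambda^5)$ points named in round $t$. Under Assumptions 1–3, a variant of Algorithm 2 that does not know the delays satisfies
$$\mathcal R_T\le8\sqrt T+\tilde O\big(m^2\sqrt\sigma+m^{3/2}\sigma\big).$$

For long delays, the profit from each alarm can pay for running a bandit algorithm while the epoch's feedback arrives.

**Theorem 3.** Let Assumptions 1–3 hold, and let $\sigma$ be a known bound on the backlog. Suppose that a convex bandit algorithm has expected regret at most $\sqrt{\Gamma N}$ after $N$ rounds, for every $N\le T$ and every fixed loss sequence. Fix an integer $d\ge1$, and let $L_d$ be the total weight of the pieces delayed by more than $d$. Then there is an algorithm with
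$$\mathcal R_T\le8\sqrt T+\tilde O\big(m\sqrt\sigma+\sqrt{m\Gamma d}\big)+L_d .$$
In particular, $\mathcal R_T\le8\sqrt T+\tilde O(m^3\sqrt d)$ if all delays are at most a known $d$. In the centralized setting with $B$ known, $\mathcal R_T\le8\sqrt T+\tilde O(m^2B^{1/3})$.

**Discussion.** A bound in terms of $B$ charges for every round that a feedback spends in transit. Theorem 1 charges only for the largest backlog. Its leading term is within a constant factor of the best possible regret with no delay at all.

The algorithms make no projections and access $\mathcal K$ only when an epoch starts. At that point they need the mean of a log-concave distribution and samples from it. We treat these as exact operations, and they are more expensive than a Frank–Wolfe step.

### 2.3 Distributed Algorithm

Each agent forwards every local function it learns to its neighbors. Messages therefore contain loss functions, for example the data that define them. Put
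$$\bar\sigma=1\vee\max_{t\le T}\frac1n\sum_j|\{s<t:s+d^j_s>t\}|.$$

**Theorem 4.** Let Assumptions 1–3 hold.

(a) Suppose that agent $i$ observes $F_t(x^i_t)$ in round $t$. If every agent runs Algorithm 2, then on every connected graph
$$\mathcal R_T\le8\sqrt T+8\Phi(\bar\sigma+\Delta).$$
If all delays are at most $d$ and $d+\Delta$ is known, then $8\sqrt T+\tilde O(m^3\sqrt{d+\Delta})$ is also attainable.

(b) Suppose that agent $i$ observes only $f^i_t(x^i_t)$ in round $t$. If the agents share randomness and know $\Delta<T$, they can attain
$$\mathcal R_T\le12\sqrt{(\Delta+1)T}+8(\Delta+1)\Phi(\bar\sigma).$$

The factor $\sqrt\Delta$ in (b) is necessary on a path. If only the far half of the path has nonzero losses, an endpoint hears nothing about a round for $\Omega(\Delta)$ rounds, and the lower bound of [2] applies.

## 3 Lower Bounds

**Theorem 5.** Let $\mathcal K$ be the ball of radius $1/2$ in $\mathbb R^m$, and let $d_t=d\le T$ for all $t$. Consider any centralized algorithm in our model.

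(a) There is a fixed sequence of affine losses satisfying Assumption 2 on which
$$\mathcal R_T=\Omega\big(\sqrt T+\sqrt d\min\{\sqrt T,m\}\big).$$

(b) If $f_t$ may depend on $x_1,\dots,x_{t-1}$, the adversary can force expected regret $\Omega(\sqrt{\min\{d,m\}\,T})$. The same bound holds for deterministic algorithms against an oblivious adversary.

Combining part (a) with Theorem 1 and the $O(\sqrt{dT})$ bound of [3] gives the following.

**Corollary 1.** For delays bounded by $d\le\min\{m,T\}$, the minimax regret on the ball is
$$\tilde\Theta\big(\sqrt T+\sqrt d\,\min\{\sqrt T,m\}\big).$$

Up to logarithms, the regret grows like $\sqrt{dT}$ until $T=m^2$, stays at $m\sqrt d$ until $T=m^2d$, and grows like $\sqrt T$ afterwards.

## 4 Concluding Remarks

An agent that sees its own loss pays for delay once, and the same holds for distance in a network. Three limitations remain.

- For $d>m$ our bounds differ by a polynomial in $m$. Closing this gap includes the case $d=T$, which is the dimension dependence of adversarial convex bandits.
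- The constants and logarithmic factors in the additive terms are large, and we have not optimized them.
- We do not know whether a single delayed gradient, or a few linear optimizations per round, can give the same guarantees.

---

# Supplementary Material

## A Analysis of Algorithm 1

### A.1 Additional Notations

Throughout this section the hypotheses of Lemma 2 hold, and sums over rounds start at $t_0$. The hypotheses give $1/T\le k\le kM\le\nu/100$ and $M\le T$.

The mean $\mu$ is an interior point of $\mathcal K$. Fix $g_s\in\partial f_s(\mu)$, so that $\|g_s\|\le1$. For $t_0\le t\le T+1$ define
$$H_t(x)=k\sum_{s<t}\big(f_s(x)-f_s(\mu)\big),\qquad\ell_t(x)=k\sum_{s<t}\langle g_s,x-\mu\rangle,\qquad r_t=H_t-\ell_t.$$
By convexity, $0\le r_{t+1}-r_t\le2k$. Also $\mathbb E_p\ell_t=0$. Let $v_t$ be the standard deviation of $\ell_t$ under $p$, and put
$$\bar r_t=\min\{r_t,2\theta\},\qquad\psi_t=1-e^{-\ell_t-\bar r_t},\qquad\psi^\circ_t=\psi_t-\tfrac34\ell_t .$$
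None of these functions depends on the probes. We have $|\psi_t|\le e^{|\ell_t|}$ and $|\psi_t^\circ|\le2e^{|\ell_t|}$. Hence, when $v_t\le21\varepsilon$, Lemma 1(a) gives
$$\mathbb E_pe^{2|\ell_t|}\le2,\qquad\mathbb E_p\psi_t^2\le2,\qquad\mathbb E_p(\psi^\circ_t)^2\le8.\tag{2}$$

Let $\tau_i$ be the smaller of $\tau$ and the round in which probe $i$ is retired. For a function $u$, define
$$\xi_{s,i}[u]=k\,\mathbb I\{s<\tau_i\}\Big[u(x_s)\Big(\frac{\mathbb I\{I_s=i\}}{q_{s,i}}-\frac{\mathbb I\{I_s=0\}}{q_{s,0}}\Big)-u(a_i)+u(\mu)\Big],$$
which is read as zero for $s\ge\tau_i$. It is linear in $u$ and bounded by $10kM\|u\|_\infty$. If $u$ is determined by the probes, it has mean zero given the probes and the draws before round $s$.

Let $h_{t,i}$ be $H_t(a_i)$ clipped to $[-1,1]$, and let $\delta_{t,i}=h_{t+1,i}-h_{t,i}$. These are determined by $a_i$. For $t\le T$ define
$$N_{t,i}=\sum_{s<t}\xi_{s,i}[u_{s|t}],\qquad Z_{t,i}=\sum_{s<t}\xi_{s,i}\Big[\sum_{t'=t}^T\delta_{t',i}\,u_{s|t'}\Big],\qquad W_i=\sum_{t\le T}N_{t,i}\delta_{t,i},$$
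and set $Z_{T+1,i}=0$. Then $\mathbb EW_i=0$, and $\hat H_{t,i}=H_t(a_i)+N_{t,i}$ whenever the estimate is computed. Since $\xi_{s,i}$ vanishes for $s\ge\tau_i$,
$$\sum_{t<\tau_i}N_{t,i}\delta_{t,i}=W_i-Z_{\tau_i,i}.\tag{3}$$
The term $Z$ accounts for the dependence between the noise and the stopping time.

### A.2 Auxiliary Lemma

**Lemma 3.** With probability at least $1-T^{-8}$, the following hold for all $i$ and all $t$ for which they are defined.

- (E1) $|N_{t,i}|\le\nu$ and $|Z_{t,i}|\le\nu$.
- (E2) If $v_t\ge20\varepsilon$, then at least $M/8$ probes satisfy $\ell_t(a_i)\ge2\varepsilon$.
- (E3) If $v_t\le21\varepsilon$, then $|\ell_t(a_i)|\le\theta/16$ and $\frac1M\sum_i\psi^\circ_t(a_i)\le\mathbb E_p\psi_t+2\nu$.
- (E4) $\frac1M\sum_i\langle g_t,a_i-\mu\rangle^2\le2/\kappa$.

*Proof.* (E1) Fix $t$ and $i$, and condition on the probes. A piece missing in round $t$ stays missing over an interval of rounds, on which $\delta_{t',i}$ telescopes. Hence $\|\sum_{t'\ge t}\delta_{t',i}u_{s|t'}\|_\infty\le2w_{s|t}$. Both $N_{t,i}$ and $Z_{t,i}$ are therefore sums over $s$ of martingale differences bounded by $20kMw_{s|t}$. Since $\sum_sw_{s|t}^2\le\sigma$, Azuma's inequality bounds each failure probability by
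$$2\exp\big(-\nu^2/(800k^2M^2\sigma)\big)\le2e^{-10\Lambda}.$$

(E2) By Lemma 1(a), each probe qualifies with probability at least $1/4$. Hoeffding's inequality bounds the failure probability by $e^{-M/32}$.

(E3) Since $\theta/16\ge46\Lambda\cdot21\varepsilon$, Lemma 1(a) gives $p(|\ell_t|>\theta/16)\le e^{-45\Lambda}$. The function $\psi_t^\circ\,\mathbb I\{|\ell_t|\le\theta/16\}$ lies in $[-1,1]$. By (2) and Cauchy–Schwarz, its mean is within $\nu$ of $\mathbb E_p\psi_t^\circ=\mathbb E_p\psi_t$. Its empirical mean exceeds its mean by $\nu$ with probability at most $e^{-M\nu^2/2}\le e^{-10\Lambda}$.

(E4) By Lemma 1, $Y_i=\sqrt\kappa\langle g_t,a_i-\mu\rangle$ satisfies $\mathbb EY_i^2\le1$ and $\mathbb P(|Y_i|>46\Lambda)\le e^{-45\Lambda}$. The average of $\min\{Y_i^2,(46\Lambda)^2\}$ exceeds $2$ with probability at most $e^{-2M/(46\Lambda)^4}\le e^{-10\Lambda}$.

We have excluded at most $14TM\le14T^2$ events, each of probability at most $2(3T)^{-10}$. ∎

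### A.3 Proof of Lemma 2

Let
$$X=\sum_{i=1}^M\sum_{t<\tau_i}q_{t,i}\big(H_{t+1}(a_i)-H_t(a_i)\big).$$
Then $\mathbb EX=k\,\mathbb E\sum_{t<\tau}(f_t(x_t)-f_t(\mu))$. Steps 1–4 take place on the event of Lemma 3.

**Step 1: no clipping occurs.** Suppose that $v_t\ge20\varepsilon$ in a round $t<\tau$. Since $H_t\ge\ell_t$, (E1) and (E2) show that at least $M/8$ probes are flagged. This contradicts $t<\tau$. As $v_t$ changes by at most $k$ per round, we get
$$v_t\le21\varepsilon\quad\text{and}\quad|\ell_t(a_i)|\le\theta/16\qquad\text{for all }t\le\tau .$$
For $t<\tau_i$, it follows that $-\theta\le\hat H_{t,i}<\theta$. So $q_{t,i}$ is not clipped.

For $t\le\tau_i$, allowing one more increment gives $-\theta/16\le H_t(a_i)\le\theta+\nu+k$. Hence $h_{t,i}=H_t(a_i)$ and $r_t(a_i)\le2\theta$ for these $t$.

**Step 2: the loss of one probe.** Fix $i$, and evaluate all functions at $a_i$. By (3) and the identity $2\sum_{t<\tau_i}H_t\delta_{t,i}=H_{\tau_i}^2-\sum_{t<\tau_i}\delta_{t,i}^2$,
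$$M\sum_{t<\tau_i}q_{t,i}\delta_{t,i}=\tfrac14H_{\tau_i}-2H_{\tau_i}^2+2\sum_{t<\tau_i}\delta_{t,i}^2-4W_i+4Z_{\tau_i,i}.$$
Split $\delta_{t,i}$ into the increments of $\ell$ and $r$. The latter lie in $[0,2k]$, so
$$2\sum_{t<\tau_i}\delta_{t,i}^2\le4k^2\sum_{t<\tau}\langle g_t,a_i-\mu\rangle^2+8k\,r_{\tau_i}.$$
Put $P_i=\frac14\ell_{\tau_i}+\frac12r_{\tau_i}-2H_{\tau_i}^2$. Average over $i$, and use $8k\le1/4$, (E1) and (E4):
$$X\le\frac1M\sum_iP_i+\frac{8k^2}\kappa(\tau-t_0)+4\nu-\frac4M\sum_iW_i.\tag{4}$$

**Step 3: flagged probes give a profit.** Again evaluate at $a_i$, and let $z=\ell_\tau+\bar r_\tau$. Then $|z|\le33\theta/16$, so $1-e^{-z}\ge z-z^2$ and
$$\psi^\circ_\tau\ge\tfrac14\ell_\tau+\bar r_\tau-z^2.$$

If probe $i$ is never retired, then $\tau_i=\tau$, $\bar r_\tau=r_\tau$ and $z=H_\tau$. Thus $\psi_\tau^\circ-P_i\ge r_\tau/2+z^2\ge0$. If the probe is flagged at an alarm, then $z\ge\varepsilon-\nu\ge\varepsilon/2$, and this difference is at least $\varepsilon^2/4$.

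If probe $i$ is retired, monotonicity of $r_t$ gives $\bar r_\tau\ge r_{\tau_i}\ge\theta-\nu-\theta/16\ge7\theta/8$. Since $z^2\le\theta/8$,
$$\psi_\tau^\circ-P_i\ge\tfrac12\bar r_\tau-\tfrac\theta{32}-\tfrac\theta8\ge\tfrac\theta4\ge\tfrac{\varepsilon^2}4.$$

At an alarm, at least $M/8$ probes are flagged. By (4) and (E3),
$$X\le\mathbb E_p\psi_\tau+\frac{8k^2}\kappa(\tau-t_0)+6\nu-\frac{\varepsilon^2}{32}\mathbb I\{\text{alarm}\}-\frac4M\sum_iW_i.\tag{5}$$

**Step 4: comparison with the mix loss.** By Cauchy–Schwarz and (2), $\mathbb E_p\psi_\tau\le\mathbb E_{p^*}\psi_\tau+2\nu$. Moreover $\psi_\tau\le1-e^{-H_\tau}$, and $1-y\le-\ln y$ for $y>0$. Hence
$$\mathbb E_p\psi_\tau\le-\ln\mathbb E_{p^*}e^{-H_\tau}+2\nu.\tag{6}$$

**Step 5: expectations.** Substitute (6) into (5). On every outcome, $|X|\le T$, $|\ln\mathbb E_{p^*}e^{-H_\tau}|\le T$ and $|W_i|\le T^2$. Outside the event of Lemma 3, the resulting inequality therefore fails by at most $7T^2$. This contributes at most $7T^{-6}\le\nu$ in expectation.

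The $W_i$ have mean zero, and the total error is $9\nu\le\varepsilon^2/64$. Finally,
$$-\tfrac1k\ln\mathbb E_{p^*}e^{-H_\tau}=\operatorname{mix}_k\Big(p^*,\sum_{t<\tau}f_t\Big)-\sum_{t<\tau}f_t(\mu).$$
Taking expectations and dividing by $k$ proves the lemma. ∎

## B Analysis of Algorithm 2 and Its Variants

### B.1 Auxiliary Lemma

**Lemma 4.** Let $k=\alpha/R$. Suppose that $Q=Q_1+\dots+Q_J$ is $T$-Lipschitz, with each $Q_j$ continuous, and let $p_j^*\propto\pi\exp(-k\sum_{j'<j}Q_{j'})$. Then for every $x^*\in\mathcal K$,
$$\sum_j\operatorname{mix}_k(p^*_j,Q_j)\le Q(x^*)+1+\tfrac32R.$$

*Proof.* The sum telescopes to $\operatorname{mix}_k(\pi,Q)$. The set $x^*+(\mathcal K-x^*)/T$ has $\pi$-measure at least $e^{-\alpha/2}T^{-m}$, and $Q\le Q(x^*)+1$ on it. It remains to note that $(\alpha/2+m\ln T)/k\le3R/2$. ∎

### B.2 Proof of Theorem 1

The phases are determined by the delays alone. View a phase as the beginning of a $T$-round game in which all later losses are zero and immediate, and everything outstanding is delivered when the phase ends. The backlog of this game is at most some $\sigma'$ with $\Phi(\sigma')\le R$. We claim that its regret is at most
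$$2R+8T/R.\tag{7}$$

This is trivial if $R>T$. Otherwise $R_1(\sigma')\le R\le T$, which gives the condition on $k$ in Lemma 2.

For an epoch starting in round $t_0$, let $p^*\propto\pi\exp(-k\sum_{s<t_0}f_s)$. The density $p$ is $\alpha$-strongly log-concave, and $p^*\propto p\,e^{-kU}$, where $U=\sum_su_{s|t_0}$ is $\sigma'$-Lipschitz. Lemma 1(b), Jensen's inequality and $R\ge R_2(\sigma')$ give
$$\chi^2(p^*\|p)=\frac{\mathbb E_pe^{-2kU}}{(\mathbb E_pe^{-kU})^2}-1\le e^{2k^2\sigma'^2/\alpha}-1\le e^{\nu^2/2}-1\le\nu^2 .$$

Apply Lemma 2 to each epoch, conditionally on the history before it. Every epoch but the last ends in an alarm, so the terms $\beta(1-2\,\mathbb I\{\text{alarm}\})$ sum to at most $\beta$. By Lemma 4, the regret is at most $8T/R+\beta+1+3R/2$. Since $\beta\le R/4$ and $R\ge4$, this proves (7).

If the only value used is $R=2\sqrt T$, then (7) equals $8\sqrt T$. Otherwise the last value is at most $2\Phi(\sigma)$, and summing the two geometric series in (7) gives at most $8\Phi(\sigma)+8\sqrt T$. ∎

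### B.3 Proof of Theorem 2

**The algorithm.** In each round, query $\mu$ and all the probes. Let $\tilde f_t$ be the maximum of the $M+1$ resulting tangent planes. It is convex and $1$-Lipschitz, is at most $f_t$, and equals $f_t$ at the queried points.

Put $\gamma=1/(4600\Lambda\sqrt m)$. In Algorithm 2, replace $\Phi$ by $\Phi/\gamma^2$, and build $p$ from the delivered functions $\tilde f_s$. Run Probe$(p',k/\gamma^2)$, where $p'$ is the law of $\mu+\gamma(x-\mu)$ for $x\sim p$. The estimates (1) need only the queried values.

The density $p'$ is $(\alpha/\gamma^2)$-strongly log-concave, so the ratio of rate to curvature is still $1/R$. The rate $k/\gamma^2$ satisfies the condition of Lemma 2. We use the notation of Appendix A for $(p',k/\gamma^2)$, with $g_s$ the subgradient returned at $\mu$. Steps 1–3 give (5) unchanged.

Let $p^*$ be built from all earlier $\tilde f_s$ of the phase. As in B.2, $\chi^2(p^*\|p)\le\gamma^4\nu^2$. Define $\tilde H_t$ like $H_t$, with $\tilde f_s$ in place of $f_s$. We will replace (6) by
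$$\mathbb E_{p'}\psi_\tau\le-\gamma^{-2}\ln\mathbb E_{p^*}e^{-\gamma^2\tilde H_\tau}+3\nu.\tag{8}$$

**Two more events.** Let $\Sigma$ be the covariance of $p$. Outside an additional event of probability $T^{-8}$, for all $t$ and $i$,
$$p'\big(\bar r_t>\max_j\bar r_t(a_j)\big)\le\nu^2,\qquad\|\Sigma^{-1/2}(a_i-\mu)\|\le\tfrac1{100}.$$
For each $t$, the first fails with probability at most $(1-\nu^2)^M\le e^{-20\Lambda}$. The second follows from Lemma 1(a), applied with $y=46\Lambda$ to each of the $m\le T$ coordinates.

**Upper bound on the left side of (8).** Put $\varrho=\max_i\bar r_\tau(a_i)$. For $x\sim p$, the variable $Y=\gamma\ell_\tau(x)$ has the law of $\ell_\tau$ under $p'$. Taylor's formula and Lemma 1(a) give
$$\mathbb E(1-e^{-bY})=b^2\big(-v_\tau^2/2+O(\varepsilon^3)\big)\qquad(0\le b\le1).$$
Now $\psi_\tau\le1-e^{-\ell_\tau}+e^{-\ell_\tau}\bar r_\tau$, and $(\mathbb E_{p'}\bar r_\tau^2)^{1/2}\le\varrho+2\theta\nu$. By (2) and Cauchy–Schwarz,
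$$\mathbb E_{p'}\psi_\tau\le-v_\tau^2/2+\tfrac32\varrho+\nu/10+O(\varepsilon^3).\tag{9}$$

**Lower bound on the right side of (8).** The function $\tilde r=\tilde H_\tau-\ell_\tau$ is convex and nonnegative, and it vanishes at $\mu$. It is at least $\varrho$ at some probe $a_i$.

Let $\zeta$ be a subgradient of $\tilde r$ at $a_i$, and put $S=\|\Sigma^{1/2}\zeta\|$. Then $\varrho\le\langle\zeta,a_i-\mu\rangle\le S/100$. The set $A=\{x:\langle\zeta,x-\mu\rangle\ge S/10\}$ has $p(A)\ge1/4$. On $A$,
$$\tilde r(x)\ge\langle\zeta,x-a_i\rangle\ge9S/100\ge9\varrho .$$
Therefore $\omega=1-\exp(-\gamma Y-9\gamma^2\varrho\,\mathbb I_A)$ is at most $1-e^{-\gamma^2\tilde H_\tau}$.

We have $\mathbb E_p[e^{-\gamma Y}\mathbb I_A]\ge\frac14-\gamma v_\tau\ge\frac15$ and $1-e^{-9\gamma^2\varrho}\ge8\gamma^2\varrho$. It follows that
$$\gamma^{-2}\,\mathbb E_p\omega\ge-v_\tau^2/2+\tfrac32\varrho-O(\varepsilon^3).$$
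Also $\mathbb E_p\omega^2\le2$, so $\mathbb E_{p^*}\omega\ge\mathbb E_p\omega-\sqrt2\,\gamma^2\nu$. For small $c_0$, the $O(\varepsilon^3)$ terms total at most $\nu$. Together with (9) and $1-y\le-\ln y$, this proves (8).

**Conclusion.** Step 5 now has total error $10\nu\le\varepsilon^2/64$. It yields the bound of Lemma 2 with the benchmark $\operatorname{mix}_k(p^*,\sum\tilde f_t)$ and with $\gamma^2\beta$ in place of $\beta$. Since $\tilde f_t\le f_t$, the argument of B.2 gives $\mathcal R_T\le8\sqrt T+8\Phi(\sigma)/\gamma^2$. ∎

### B.4 Proof of Theorem 3

Let $R_3=4\sqrt{\alpha\Gamma d}/\varepsilon$, $R=\max\{2\sqrt T,R_1(\sigma),R_3\}$ and $k=\alpha/R$. We may assume $R\le T$.

Run epochs Probe$(p,k)$. After each alarm, give the next $d$ rounds to a single instance of the bandit algorithm, which is paused during the epochs. Call a piece *kept* if it belongs to an epoch round and has delay at most $d$. Each epoch uses $p\propto\pi e^{-kQ}$, where $Q$ is the weighted sum of the kept pieces of earlier epochs. All of these have arrived.

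Apply Lemma 2 with $p^*=p$. Deleting pieces of total weight $w$ lowers a mix loss by at most $w$, and it does not increase the comparator's loss. Let $J$ be the number of alarms, so there are at most $J+1$ epochs. By Lemma 4, the expected regret on the epoch rounds is at most
$$2R+8T/R+L_d-\beta\,\mathbb EJ .$$

The epochs never use the bandit algorithm's randomness. Conditionally on the epochs, that algorithm therefore faces a fixed sequence of at most $Jd$ losses. Its regret is at most $\sqrt{\Gamma dJ}$, and
$$\sqrt{\Gamma dJ}-\beta J\le\frac{\Gamma d}{4\beta}=\frac{R_3^2}{R}\le R_3 .$$
Hence $\mathcal R_T\le8\sqrt T+2R_1(\sigma)+3R_3+L_d$, which is the first claim.

Lattimore [12] bounds the minimax bandit regret over $N$ rounds by $O(m^{5/2}\sqrt N\log(N\operatorname{diam}\mathcal K))$. This holds for convex losses with values in $[0,1]$ on a body containing a unit ball. The problem is affinely invariant, so John's theorem and the doubling trick give $\Gamma=\tilde O(m^5)$.

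If all delays are at most $d$, take $\sigma=d$ and note that $L_d=0$. If $B\ge m^3$ is known, take $\sigma=\sqrt{2B}$ and $d=\lceil B^{2/3}/m^2\rceil$, and use $L_d\le B/d$. If $B<m^3$, then $\mathcal R_T\le T\le B\le m^2B^{1/3}$. ∎

### B.5 Proof of Theorem 4

By forwarding, the piece $f^j_s$ is known to every agent at the start of round $s+d^j_s+\Delta$.

(a) Each agent faces the problem of Section 2.1 with losses $F_t$. In round $t$, the last $\Delta$ rounds contribute at most $\Delta$ to its backlog. An earlier missing piece has $s<t-\Delta$ and $s+d_s^j>t-\Delta$, and such pieces have total weight at most $\bar\sigma$. Theorem 1 gives the first bound. Theorem 3, with delay bound $d+\Delta$, gives the second.

(b) Following [2], split the rounds by their residue modulo $\Delta+1$, and run one copy of Algorithm 2 on each class. All agents use the same randomness. They use $f^j_s$ only from round $s+d^j_s+\Delta$ onward, and they forward the observed local values.

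By induction, all agents play the same point $x_t$, and they all know $F_t(x_t)$ before the same copy plays again. Each copy has backlog at most $\bar\sigma$ and at most $\lceil T/(\Delta+1)\rceil\le2T/(\Delta+1)$ rounds. Summing Theorem 1 over the copies proves the claim. ∎

## C Proof of Theorem 5

### C.1 Oblivious adversaries

The term $\Omega(\sqrt T)$ is the classical bound without delay. For the other term, form $N=\lfloor T/d\rfloor$ blocks of $d$ rounds, and use zero losses afterwards.

Let $b\in(0,1]$ and $a=b/(2\sqrt m)$. For each block, independently draw $c$ uniformly from $[-a,a]^m$, and set
$$f_t(x)=\tfrac12+\langle c,x\rangle+z_t .$$
The $z_t$ are independent, with density $\varphi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. Assumption 2 holds. The density $\varphi$ is $C^1$ on $\mathbb R$, and $\int\varphi'^2/\varphi=16\pi^2$.

**The agent's gain.** No function of a block is delivered before the block's last decision. Condition on the agent's randomness and on all earlier blocks. The values $y_s$ seen in the block before round $t$ have likelihood
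$$L(c)=\prod_s\varphi\big(y_s-\tfrac12-\langle c,x_s\rangle\big).$$
Integration by parts in $c_i$ gives
$$\mathbb E[c_i\mid y]=\mathbb E\big[\tfrac12(a^2-c_i^2)\,\partial_i\ln L\ \big|\ y\big].$$
The score $\nabla\ln L=-\sum_s(\varphi'/\varphi)(z_s)\,x_s$ is a sum of martingale differences, so its second moment is at most $4\pi^2d$. Hence $\mathbb E\|\mathbb E[c\mid y]\|\le\pi a^2\sqrt d$, and
$$\mathbb E\langle c,x_t\rangle\ge-\tfrac\pi2a^2\sqrt d .$$

**The comparator's gain.** Let $S$ be the sum of the $N$ vectors $c$. Then $\mathbb E\|S\|^2=mNa^2/3$ and $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. Hölder's inequality gives $\mathbb E\|S\|\ge a\sqrt{mN}/3$. The best fixed point gains $d\|S\|/2$.

With $T'=Nd\ge T/2$, the expected regret is therefore at least
$$\frac{da\sqrt{mN}}6-\frac\pi2a^2d^{3/2}N=b\sqrt{dT'}\Big(\frac1{12}-\frac{\pi b\sqrt{T'}}{8m}\Big).$$
The choice $b=\min\{1,m/(3\pi\sqrt{T'})\}$ makes this at least $\sqrt d\min\{\sqrt T,m\}/230$. Some fixed realization of the losses attains this bound.

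### C.2 Adaptive adversaries

Use $N=\lfloor T/h\rfloor$ blocks of length $h=\min\{d,\lceil m/2\rceil\}$. For each block, draw $e$ uniformly from the unit sphere, and start with the projection $\Pi=I$.

In round $t$, use $f_t(x)=\frac12+\langle\Pi_te,x\rangle$. Then remove the direction of $\Pi_tx_t$ from the range of $\Pi_t$. If $\Pi_tx_t=0$, remove any direction, chosen by a fixed rule.

The agent learns at most the coordinates of $e$ along the removed directions. Given these, $\Pi_te$ is uniform on a sphere in the range of $\Pi_t$. Hence $\Pi_te$ has conditional mean zero, and the agent gains nothing in expectation. At most $m/2$ directions have been removed in any round, so $\mathbb E\|\Pi_te\|^2\ge1/2$.

The block sums $S_j=\sum_t\Pi_te$ are thus martingale differences, with $\|S_j\|\le h$ and $\mathbb E\|S_j\|\ge\mathbb E\langle S_j,e\rangle\ge h/2$. Their sum has second moment at least $Nh^2/4$ and fourth moment $O(N^2h^4)$. By Hölder's inequality, the expected regret is
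$$\tfrac12\,\mathbb E\Big\|\sum_jS_j\Big\|=\Omega(h\sqrt N)=\Omega\big(\sqrt{\min\{d,m\}\,T}\big).$$
Against a deterministic algorithm, this interaction can be simulated before the game begins. ∎
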